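# Conditional Independence Testing on Set-valued Data: Minimax Rates for Every Pattern of Set Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounder is often recorded as a *set* of observations from a latent distribution. We study tests of conditional independence given that distribution, based on $N$ sets of arbitrary sizes $n_1,\dots,n_N$. For $d$-dimensional mean embeddings and regressions of Hölder smoothness $s\ge t$ with $s+t>d/2$, we determine the minimax separation up to constants for every sequence of sizes. The noise within each set is unknown, and the latent density need not be smooth. Equal sets attain the oracle rate $N^{-1/2}$ if and only if each has at least of order $N^{1/(s+t)}/\log N$ elements. Unequal sets can attain it with *bounded average size*, exactly when $t>1$ and $s+t\ge 2+d/2$. We also treat conditioning on the entire latent distribution, with a Matérn kernel of order $\nu$ and no assumption on the law of that distribution. There the two thresholds are $N^{1/(2\nu)}/\log N$ and $\nu>1$.

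## 1 Introduction

Conditional independence tests ask whether an association between two variables survives adjustment for a third. Most of them take the third variable to be observed exactly. In many applications it arrives as a set: a few readings of a biomarker, or a sample of cells from a tumour. The sets vary in size and noise, and the confounder is the distribution that produced them.

Bellot and van der Schaar [1] proposed testing hypotheses on such latent distributions through their empirical mean embeddings. They treated the two-sample and independence problems, assumed that the sets grow sufficiently fast, and weighted each set by its size. They also suggested, without analysis, that the approach extends to conditional independence. Two questions remain: how large must the sets be, and how much is a set of a given size worth?

For conditional independence, these questions concern validity as well as power. Let $\mu$ be uniform on $[0,1]$. Given $\mu$, let $X$, $Y$ and the $n$ elements of a set $S$ be independent Bernoulli($\mu$) variables. Then $X\perp Y\mid\mu$, but
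$$\mathbb E\,\mathrm{Cov}(X,Y\mid S)=\mathbb E\,\mathrm{Var}(\mu\mid S)=\frac1{6(n+2)}.$$
A test that conditions on the observed set and detects covariances of order $N^{-1/2}$ therefore rejects a true hypothesis when $n\ll\sqrt N$.

This paper determines what the best test can achieve. The difficulty is that the target is nonlinear in an unobserved law, and finite sets do not identify it. Each set resolves the latent space only to a scale that depends on its size, so sets must be combined differently at each scale.

There are three main results.

1. For finite-dimensional embeddings, we give the minimax rate of testing and estimation for every sequence of set sizes, without logarithmic loss (Theorem 1).
2. For conditioning on the whole distribution, we give bounds whose exponents involve no dimension. They match for equal sizes, and are always within a factor $\sqrt{\log N}$ (Theorem 2).
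3. We find the critical size of equal sets and the smallest total number of observations (Corollaries 1 and 2). At a fixed average size, equal sets cannot detect small dependence however large $N$ is, while suitably unequal sets can attain the oracle rate.

## 2 Background

Let $(X_i,Y_i,\mathbb P_i)$, $i=1,\dots,N$, be independent draws from a meta-distribution $\mathcal M$. Here $\mathbb P_i$ is a probability measure on a compact metric space $\mathcal Z$. The variables $X_i,Y_i$ lie in the unit balls of two nonzero separable Hilbert spaces, so they may be scalars or kernel features. We observe $X_i$, $Y_i$ and
$$S_i=\{z_{i,1},\dots,z_{i,n_i}\},$$
whose elements are i.i.d. from $\mathbb P_i$ given $(X_i,Y_i,\mathbb P_i)$. The sizes $n_i\ge1$ are fixed and arbitrary.

### 2.1 Embeddings of Distributions

A kernel $k$ on $\mathcal Z$ gives the mean embedding $\mu=\mu_{\mathbb P}=\int k(z,\cdot)\,d\mathbb P(z)$. Put $f(\mu)=\mathbb E[X\mid\mu]$ and $g(\mu)=\mathbb E[Y\mid\mu]$. Some restriction is needed even when $\mu$ is observed [2]. We use two models, each with a fixed radius $B\ge1$.

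**Model A (finitely many features).** Here $\mathcal Z=D=[0,1]^d$ and $\mu$ is the mean of $\mathbb P$. The law of $\mu$ has a density $p$ with $1/B\le p\le B$ on $D$. We assume $\|f\|_s,\|g\|_t\le B$, where $s\ge t>0$ and
$$\|u\|_s=\|u\|_\infty+\sup_{x,h}|h|^{-s}\big\|\Delta_h^{\lfloor s\rfloor+1}u(x)\big\|$$
is the Hölder–Zygmund norm, with $\Delta_h$ the difference operator. Nothing else is assumed about $\mathbb P$. In particular, its shape and noise level may depend on $X$ and $Y$.

**Model B (the whole distribution).** Here $k$ is any kernel with nonconstant feature map whose centred Gaussian process has continuous paths. An example is the Gaussian kernel on a compact subset of Euclidean space, for which $\mu$ determines $\mathbb P$. We assume that $f$ and $g$ have norm at most $B$ in the vector-valued RKHS of the Matérn kernel
$$K_\nu(\mu,\mu')=\mathbb E\exp\big(-\|\mu-\mu'\|^2/(2\Gamma)\big),\qquad\Gamma\sim\mathrm{Gamma}(\nu,1).$$
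The law of $\mathbb P$ is unrestricted.

### 2.2 Hypothesis Testing with Kernels

The null hypothesis is $\mathcal H_0:X\perp Y\mid\mu$. Let $\Phi$ be the feature map of $K(\mu,\mu')=\exp(-\gamma^2\|\mu-\mu'\|^2/2)$, with $\gamma\ge0$. Following [3, 4], we measure dependence by the norm of
$$\Psi=\mathbb E\big[(X-f(\mu))\otimes(Y-g(\mu))\otimes\Phi(\mu)\big].$$
For $\gamma=0$ this is the expected conditional covariance. If $\gamma>0$ and $X,Y$ are features of characteristic kernels, then $\Psi=0$ exactly under $\mathcal H_0$ [5, 6].

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\varepsilon^*$ is the infimum of those $\varepsilon$ for which some test of $\mathcal H_0$ against $\|\Psi\|\ge\varepsilon$ has both error probabilities at most $\alpha$, uniformly over the model. Let $\mathfrak R^*$ be the minimax root mean squared error for estimating $\Psi$. Chebyshev's inequality gives $\varepsilon^*\le2\mathfrak R^*/\sqrt\alpha$.

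Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\gamma,B$ and on $(d,s,t)$ or $(k,\nu)$. They never depend on $N$ or the set sizes.

### 2.3 Related work

**Observed confounders.** When $\mu$ is observed, the expected conditional covariance is estimable at rate $N^{-1/2}$ if $s+t>d/2$, even with a rough density [7], and not if $s+t<d/2$ [8]. We borrow the iterated Gram matrix correction from [7], independent regression fits from [9], and the random-sign alternatives from [8].

**Populations of parameters.** The resolution $1/n+1/\sqrt{n\log N}$ for binomial mixtures is due to [10, 11]. The closest work in technique is that of Lee and Kennedy [12], who find minimax rates for the value of a binomial mixing density with unequal trial counts. They also use an effective sample size for each polynomial degree, the Bernstein–Durrmeyer spectrum, and perturbations that vanish at the endpoints. Their target is linear and their noise law is known, whereas ours is nonlinear and the noise law is unknown.

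**Mismeasured confounders.** Proxy methods obtain identification from completeness conditions [13], which finite sets need not satisfy. Sajadi [14] adjusts a residual covariance test by a bound on the leakage from additive error. Feng [15] gives sufficient conditions for causal inference with many proxies, under a more flexible link between proxies and confounder than ours. Higher-order corrections in likelihood models appear in [16]. We know of no earlier minimax rate for conditioning on a set, even for equal sizes.

## 3 Conditional Independence Tests on Sets

The value of set $i$ at scale $2^{-j}$, and the effective number of sets at that scale, are
$$\lambda_{ij}=\mathbf 1\{n_i\ge2^j\}\,e^{-4^j/n_i},\qquad N_j=\sum_{i=1}^N\lambda_{ij},\qquad j\ge0.$$
We use the convention $1/0=\infty$.

**Algorithm.** The tests have the following outline.

1. Write each required function of $\mu$ as a telescoping sum of polynomials of degree about $2^j$, as in multilevel Monte Carlo [17].
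2. Estimate the $j$-th term by within-set U-statistics, with weights proportional to $\lambda_{i,j+c}$ for a constant $c$.
3. Use these averages to estimate $f$, $g$ and then $\Psi$. Reject if $\|\hat\Psi\|$ exceeds its uniform risk bound divided by $\sqrt\alpha$.

### 3.1 The finite-dimensional problem

Define
$$\ell_J=\Big(\sum_{j=0}^J\frac{2^{-2jt}}{N_j}\Big)^{1/2},\qquad q_J=\frac{2^{Jd/2}}{N_J}.$$

**Theorem 1 (Minimax rate for all set sizes).** *In Model A with $s+t>d/2$, for every $N$ and all $n_1,\dots,n_N$,*
$$\varepsilon^*\asymp\mathfrak R^*\asymp\rho:=1\wedge\inf_{J\ge0}\big\{2^{-J(s+t)}+\ell_J+q_J\big\}.$$
*The lower bound holds for all $s\ge t>0$.*

The first term is the dependence that can hide below the finest scale used. The second accumulates sampling error over scales. The third is the cost of learning both regressions. Proofs are in the Appendix.

### 3.2 The infinite-dimensional problem

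In Model B, put $s=t=\nu$ and define
$$\underline\rho=1\wedge\inf_J\Big\{2^{-2J\nu}+\max_{j\le J}\frac{2^{-j\nu}}{\sqrt{N_j}}\Big\},\qquad\overline\rho=1\wedge\inf_J\big\{2^{-2J\nu}+\ell_J\big\}.$$

**Theorem 2 (Conditioning on a distribution).** *In Model B, for every $\nu>0$, every $N$ and all $n_1,\dots,n_N$,*
$$\underline\rho\lesssim\varepsilon^*\lesssim\mathfrak R^*\lesssim\overline\rho\lesssim\underline\rho\sqrt{\log(eN)}.$$

### 3.3 Practical remarks

Both corollaries are stated under the assumptions of the theorems.

**Corollary 1 (Equal sizes).** *If all $n_i=n$ and $N\ge3$, then in both models*
$$\varepsilon^*\asymp N^{-1/2}+\big(n\min\{n,\log N\}\big)^{-(s+t)/2}.$$
*Thus the rate $N^{-1/2}$ is attainable if and only if $n\gtrsim N^{1/(s+t)}/\log N$.*

**Corollary 2 (Optimal sizes).** *Let $T(\epsilon)$ be the least value of $\sum_in_i$ among designs with $\varepsilon^*\le\epsilon$. In Model A, as $\epsilon\to0$,*
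$$T(\epsilon)\asymp\epsilon^{-1-\frac{2+d/2}{s+t}}+\begin{cases}\epsilon^{-2},&t>1,\\ \epsilon^{-2}\log^2(1/\epsilon),&t=1,\\ \epsilon^{-2-\frac{2(1-t)}{s+t}},&t<1.\end{cases}$$
*In Model B, $T(\epsilon)\asymp\epsilon^{-2}+\epsilon^{-1-1/\nu}$ for $\nu\ne1$, and $T(\epsilon)\gtrsim\epsilon^{-2}\log(1/\epsilon)$ for $\nu=1$.*

*Hence $N$ sets of bounded average size can attain $N^{-1/2}$ if and only if $t>1$ and $s+t\ge2+d/2$ in Model A, and if and only if $\nu>1$ in Model B.*

- **Irregular sizes help.** In Model B, take $n_i=\lceil(N/i)^a\rceil$ with $1/\nu<a<1$. The average size is bounded and $N_j\gtrsim\lfloor N4^{-j/a}\rfloor$, so Theorem 2 gives the rate $N^{-1/2}$. With equal sets of the same average size, $\varepsilon^*$ does not tend to zero.
- **Weights.** The weights depend on the scale and saturate. At scale $2^{-j}$, all sets with at least $4^j$ elements count about equally.
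- **Limitations.** The tests have level $\alpha$ in finite samples, but they require the smoothness and radius, and their constants are conservative. Sizes must not depend on $(X_i,Y_i,\mathbb P_i)$. We leave open the case $s+t\le d/2$ and the logarithmic gap in Theorem 2.

## 4 Conclusions

For conditional independence, a collection of sets is summarized by the sequence $(N_j)$. It determines the minimax rate up to constants in finite dimension, and nearly so for general embeddings. Many small sets estimate the coarse part of the dependence, and a few large ones remove the confounding that small sets cannot resolve. With enough smoothness, this costs only a constant factor more observations than seeing the confounder exactly.

# Appendix

Section A.1 constructs the weighted averages. Sections A.2 and A.3 prove Theorem 1, Section A.4 proves Theorem 2, and Section A.5 proves the corollaries.

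## A Proofs

Hilbert spaces are complexified when needed, and $\mathrm i$ is the imaginary unit. The variance of a Hilbert-valued $V$ is $\mathbb E\|V-\mathbb EV\|^2$.

We use the Fejér kernel
$$F_m(\theta)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^2.$$
It is a trigonometric polynomial of degree $m-1$, with $F_m(0)=1$ and integral $2\pi/m$. Its $m$ translates by multiples of $2\pi/m$ sum to one, and $F_m(\theta)\lesssim(1+m|\theta|)^{-2}$ on $[-\pi,\pi]$.

### A.1 Averages over latent distributions

Let $h$ be a Hilbert-valued polynomial of degree at most $n$ on $\mathbb R^d$. Write $Uh(z_1,\dots,z_n)$ for the unique symmetric function that is affine in each argument and equals $h(z)$ when all arguments equal $z$.

**Lemma 1 (Within-set variance).** *If $z_1,\dots,z_n$ are i.i.d. with mean $x$ and $\mathbb E\|z_1-x\|^2\le\sigma^2$, then $\mathbb E\,Uh=h(x)$ and*
$$\mathbb E\|Uh\|^2\le\sum_{l\ge0}\frac1{l!}\Big(\frac{e\sigma^2}n\Big)^l\|\nabla^lh(x)\|_{HS}^2.$$

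*Proof.* By uniqueness and Taylor's formula,
$$Uh=\sum_{l=0}^n\frac{(n-l)!}{n!}\sum_{a_1<\dots<a_l}\nabla^lh(x)[z_{a_1}-x,\dots,z_{a_l}-x].$$
The summands are orthogonal. Each of the $\binom nl$ inner terms has second moment at most $\sigma^{2l}\|\nabla^lh(x)\|^2_{HS}$. Finally, $n!/(n-l)!\ge(n/e)^l$. ∎

A *frequency* is a real function $\omega$ on $\mathcal Z$, and $\mathbb P\omega$ denotes its integral.

- In Model A, $\omega(z)=\omega\cdot z$ with $\omega\in\mathbb Z^d$, and $|\omega|$ is the $\ell^1$ norm.
- In Model B, $\omega$ is any continuous function, $|\omega|$ is its supremum norm, and we set $d=1$.

In both cases $|\mathbb P\omega|\le|\omega|$. Let $j(\omega)$ be the least $j\ge0$ with $|\omega|\le2^j$.

Fix an integer $c$ with $4^c\ge e^3d$ and put $N'_j=N_{j+c}$. Given $J$ with $N_J'>0$, let $L=2^J$ and $w_{ij}=\lambda_{i,j+c}/N'_j$ for $j\le J$. Then
$$\sum_iw_{ij}=1,\qquad\sum_iw_{ij}^2\exp(e^3d\,4^j/n_i)\le1/N'_j.\tag{1}$$
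For $|\omega|\le L$ define polynomials in $y\in\mathbb R$ by $\tau_{-1,\omega}=0$ and
$$\tau_{j,\omega}(y)=\mathbf 1\{j\ge j(\omega)\}\sum_{l\le2^{j+2}}\frac{(\mathrm iy)^l}{l!},\qquad h_{i,\omega}=\sum_{j=0}^Jw_{ij}(\tau_{j,\omega}-\tau_{j-1,\omega}).$$
Since $c\ge2$, the degree of $h_{i,\omega}$ is at most $n_i$. For a function $W$ of $(X,Y)$ with $\|W\|\le1$, put
$$\hat{\mathbb E}[We^{\mathrm i\mathbb P\omega}]=\sum_iW_i\;Uh_{i,\omega}\big(\omega(z_{i,1}),\dots,\omega(z_{i,n_i})\big),$$
and extend $\hat{\mathbb E}$ by linearity. Finally, let
$$\vartheta_j=\exp(-2^{j-1}),\qquad v(\omega)=\frac1{N'_{j(\omega)}}+\sum_{j\le J}\frac{\vartheta_j}{N'_j}\lesssim\frac1{N'_J}.$$

**Lemma 2 (Debiased averages).**

*(a) In both models, $\hat{\mathbb E}[We^{\mathrm i\mathbb P\omega}]$ has mean $\mathbb E[W\tau_{J,\omega}(\mathbb P\omega)]$, bias at most $e^{-L}$, and variance $\lesssim v(\omega)$.*

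*(b) In Model A, let $u(x)=\sum_{|\omega|\le L}u_\omega e^{\mathrm i\omega\cdot x}$ have Hilbert-valued coefficients. Then $\hat{\mathbb E}[W\otimes u(\mu)]$ has variance $\lesssim\sum_\omega v(\omega)\|u_\omega\|^2$.*

*Proof.* The mean follows from (1) by telescoping. Taylor's theorem and the inequality $|y|^a/a!\le e^{e|y|-a}$ give, for $|y|\le2^j$, $j\ge j(\omega)$ and every $l\ge0$,
$$\Big|\frac{d^l}{dy^l}\big(e^{\mathrm iy}-\tau_{j,\omega}(y)\big)\Big|\le e^{\,l+e|y|-2^{j+2}}\le e^{\,l-2^j}.$$
(For $l>2^{j+2}$ the left side equals one.) This bounds the bias. It also shows that, for $|y|\le|\omega|$,
$$h_{i,\omega}(y)=w_{i,j(\omega)}e^{\mathrm iy}+\varrho_{i,\omega}(y),\qquad|\varrho^{(l)}_{i,\omega}(y)|\le2e^l\sum_{j=j(\omega)}^Jw_{ij}\vartheta_j.\tag{2}$$

The units are independent, so it suffices to sum their second moments. For (a), Cauchy–Schwarz in (2) gives
$$|\omega|^{2l}|h^{(l)}_{i,\omega}(y)|^2\lesssim\sum_jw_{ij}^2(e^24^j)^l\big(\mathbf 1\{j=j(\omega)\}+\vartheta_j\big).$$
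Apply Lemma 1 conditionally on $(X_i,Y_i,\mathbb P_i)$ with $\sigma=|\omega|$, and then use (1).

For (b), unit $i$ contributes $W_i\otimes Uh_i$, where $h_i(x)=\sum_\omega u_\omega h_{i,\omega}(\omega\cdot x)$. For the first part of (2), use $p\le B$ and Parseval's identity on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d\supset D$. For the second, use $\sum_{|\omega|\le2^j}\|u_\omega\|\lesssim2^{jd/2}\|u\|_2$, Cauchy–Schwarz, and $\sum_j2^{jd}\vartheta_j<\infty$. Uniformly in $l$, this gives
$$\int_D\|\nabla^lh_i\|_{HS}^2\,p\lesssim\sum_jw_{ij}^2(e^24^j)^l\Big(\sum_{j(\omega)=j}\|u_\omega\|^2+\vartheta_j\|u\|_2^2\Big).$$
Lemma 1 with $\sigma^2=d$ and (1) finish the proof. ∎

### A.2 Upper bound in Theorem 1

Let $J_*$ be the least $J\ge0$ with $\max(\ell_J,q_J)\ge2^{-J(s+t)}$. Since $\ell_J$ and $q_J$ are nondecreasing,
$$\rho\asymp2^{-J_*(s+t)}.\tag{3}$$
If $J_*$ is below a large constant, $\hat\Psi=0$ suffices. Otherwise take $J=J_*-1-c$ and $L=2^J$. By minimality of $J_*$,
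$$\sum_{j\le J}\frac{2^{-2jt}}{N'_j}+\frac{L^d}{(N_J')^2}\lesssim L^{-2(s+t)},\qquad\delta:=\frac{L^d}{N'_J}\le L^{d/2-s-t}.\tag{4}$$
Because $s+t>d/2$, there is a fixed integer $R$ with $\delta^R\le L^{-2s}$. Put $r=\lfloor s\rfloor+1$.

**Step 1: folds.** Sort the units by set size and deal them cyclically into $4R+1$ folds. The values $\lambda_{ij}$ increase with $n_i$ and are at most one. Each fold therefore has effective counts at least $N'_j/(4R+1)-1\gtrsim N'_j$ for $j\le J$. Lemma 2 applies within each fold, and the means are the same in all folds.

**Step 2: smoothing.** For a function $u$ on $D$, define $Qu$ as follows. Extend $u$ to $\mathbb T^d$ by a Hestenes reflection of order greater than $s+t$ and a smooth cutoff. Then convolve with a de la Vallée Poussin kernel of degree $\asymp L$ and at most $L/3$. The following properties are standard [18].

- $Q$ has a scalar integral kernel whose absolute integrals in either variable are bounded. In particular, it is bounded on $L^2$.
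- For $0<s'\le s+t$, we have $\|Qu\|_{s'}\lesssim\|u\|_{s'}$ on $\mathbb T^d$ and $\sup_D\|Qu-u\|\lesssim L^{-s'}\|u\|_{s'}$.
- For $0<s'\le s$, we have $\|Qu\|_{C^r}\lesssim L^{r-s'}\|u\|_{s'}$.

The supremum bounds extend to Hilbert-valued $u$ by pairing with unit vectors.

**Step 3: local polynomials.** With $m=\lfloor L/(2d(r+d))\rfloor$, put
$$\kappa(y)=L^d\prod_{a=1}^dF_m(y_a)^{r+d}.$$
Let $\phi(y)$ be the vector of monomials of degree less than $r$ in $L\sin y_1,\dots,L\sin y_d$, with $\phi_0=1$. Every entry $h$ of $\kappa\phi$ or $\kappa\phi\phi^\top$ is a trigonometric polynomial of degree at most $L$, with
$$\|h\|_1\lesssim1,\qquad\|h\|_2^2\lesssim L^d.\tag{5}$$
For $x\in D$, each fold gives
$$\hat G_x=\hat{\mathbb E}\big[(\kappa\phi\phi^\top)(\mu-x)\big],\qquad\hat b_x=\hat{\mathbb E}\big[(\kappa\phi)(\mu-x)\otimes X\big].$$
Let $G_x,b_x$ be their means. These differ from the same expressions with $\mathbb E$ in place of $\hat{\mathbb E}$ by $O(L^de^{-L})$.

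The set $D-x$ contains a cube of side $1/L$ with a vertex at zero, and $\kappa\gtrsim L^d$ on that cube. The change of variables $y_a\mapsto L\sin y_a$, the bounds on $p$, and (5) show that
$$c_1I\preceq G_x\preceq c_1^{-1}I\tag{6}$$
for a constant $c_1>0$.

Expand $Qf$ about $x$ in the coordinates $\sin(y_a-x_a)$, which are smooth coordinates on $D$. This gives a bounded coefficient vector $\beta_x$ with $\beta_{x,0}=Qf(x)$ and
$$\|f(y)-\phi(y-x)^\top\beta_x\|\lesssim L^{-s}(1+L\|y-x\|)^r,\qquad y\in D.$$
Integrating against $(\kappa\phi)(y-x)p(y)$ yields
$$\|(G_x^{-1}b_x)_0-f(x)\|\lesssim L^{-s}.\tag{7}$$

**Step 4: nearly unbiased regression.** Use two new folds for each $l=1,\dots,R$. From the first, project $\hat G_x$ in Frobenius norm onto the convex set (6), and call the inverse of the result $\Omega^l_x$. By Lemma 2 and (5), the matrix $A^l_x=I-\Omega^l_xG_x$ is bounded and $\mathbb E\|A_x^l\|^2\lesssim\delta$. From the second fold compute $\hat G^l_x$ and $\hat b^l_x$. Define
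$$\beta^0_x=0,\qquad\beta^l_x=\beta^{l-1}_x+\Omega^l_x\big(\hat b^l_x-\hat G^l_x\beta^{l-1}_x\big).$$
Let $\bar\beta^l_x$ follow the same recursion with $b_x,G_x$ in place of $\hat b^l_x,\hat G^l_x$. Then
$$\bar\beta^R_x-G_x^{-1}b_x=-A^R_x\cdots A^1_xG_x^{-1}b_x.$$
By independence, this has second moment $\lesssim\delta^R\le L^{-2s}$.

Call a random field $e$ *white* if
$$\sup_x\mathbb E\|e(x)\|^2\lesssim\delta,\qquad\mathbb E\Big\|\int_De(x)\otimes a(x)\,dx\Big\|^2\lesssim\frac{\|a\|_2^2}{N'_J}$$
for every deterministic Hilbert-valued $a\in L^2(D)$. By conditioning, the second bound also holds for a random $a$ independent of $e$, with $\mathbb E\|a\|_2^2$ on the right. Whiteness is therefore preserved by multiplication with an independent field of bounded second moment. It is also preserved by finite sums, and by $Q$ because of its kernel bounds.

The fields $\hat G^l-G$ and $\hat b^l-b$ are white. This follows from Lemma 2(b), (5) and Young's inequality $\|h*a\|_2\le\|h\|_1\|a\|_2$. The difference $e^l=\beta^l-\bar\beta^l$ satisfies
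$$e^l=A^le^{l-1}+\Omega^l\big[(\hat b^l-b)-(\hat G^l-G)\beta^{l-1}\big].$$
By induction, $e^l$ is white and $\beta^l$ has bounded second moment.

Let $\hat f$ be $Q$ applied to $x\mapsto\beta^R_{x,0}$. Combining the last two paragraphs with (7), on $D$ we have
$$\hat f-f=r_f+e_f,\qquad\sup_x\mathbb E\|r_f(x)\|^2\lesssim L^{-2s},\qquad e_f\text{ white}.\tag{8}$$
On all of $\mathbb T^d$, we have $\mathbb E\|\hat f(x)-Qf(x)\|^2\lesssim L^{-2s}+\delta$. Construct $\hat g$ from $2R$ other folds. It is independent of $\hat f$ and satisfies the same bounds with $t$ in place of $s$.

**Step 5: the statistic.** On the remaining fold, let
$$\hat\Psi=\hat{\mathbb E}\big[(X-\hat f(\mu))\otimes(Y-\hat g(\mu))\otimes Q\Phi(\mu)\big].$$
Expanding gives four terms of the form in Lemma 2(b), with $W\in\{X\otimes Y,X,Y,1\}$. Given $\hat f$ and $\hat g$, the mean of $\hat\Psi$ is
$$\Psi+\int_D(\hat f-f)\otimes(\hat g-g)\otimes Q\Phi\;p,$$
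up to an error of root mean square $O(L^{-s-t}+L^{d/2}e^{-L})$. Split the product as $r_f\otimes r_g+r_f\otimes e_g+e_f\otimes(\hat g-g)$. By (8) and independence, the integral has second moment
$$\lesssim L^{-2(s+t)}+(L^{-2t}+\delta)/N'_J.$$

For the conditional variance, write each of the four trigonometric polynomials as $u^0+u^1$, where $u^0$ has $Qf,Qg$ in place of $\hat f,\hat g$. Since $\|u^0\|_t\lesssim1$, Jackson's theorem gives $\sum_{j(\omega)=j}\|u^0_\omega\|^2\lesssim2^{-2jt}$. Independence of $\hat f$ and $\hat g$ gives $\mathbb E\|u^1\|_2^2\lesssim L^{-2t}+\delta$. By Lemma 2(b), the expected conditional variance is
$$\lesssim\sum_{j\le J}\frac{2^{-2jt}}{N'_j}+\frac{L^{-2t}+\delta}{N'_J}.$$
Now (3) and (4) give $\mathbb E\|\hat\Psi-\Psi\|^2\lesssim L^{-2(s+t)}\asymp\rho^2$. ∎

### A.3 Lower bound in Theorem 1

Let $X,Y$ be signs, multiplied by fixed unit vectors. For $|f|,|g|\le1/4$, consider
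$$\Pr(X=x,Y=y\mid\mathbb P)=\tfrac14\big(1+xf(\mu)+yg(\mu)\big).\tag{9}$$
The regressions are $f$ and $g$, and the conditional covariance is $-fg$. Pairing $\Psi$ with $\Phi(0)$ gives
$$\|\Psi\|\ge\big|\mathbb E[f(\mu)g(\mu)K(\mu,0)]\big|.\tag{10}$$
Replacing $f$ by zero gives a law in $\mathcal H_0$.

Put $J=J_*$ and $\epsilon=2^{-J(s+t)}$, and let $\eta>0$ be a small constant. We construct alternatives with $\|\Psi\|\gtrsim\eta^2\epsilon$ whose data law is within Kullback–Leibler divergence $O(\eta^2)$ of the corresponding null, possibly after mixing. Pinsker's inequality and (3) then give $\varepsilon^*\gtrsim\rho$.

Take $\mu$ uniform on $D$, and let $\mathbb P$ be the product of Bernoulli laws with mean $\mu$. Write $T_iu=\mathbb E[u(\mu_i)\mid S_i]$ and $\|T_iu\|^2=\mathbb E(T_iu)^2$. Let $\Pi_j$ be the orthogonal projection of $L^2(D)$ onto functions that are polynomials of degree less than $2^j$ in $x_1$.

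**Lemma 3 (What a set reveals).** *If $\Pi_0u=0$, then*
$$\|T_iu\|^2\le\sum_{j\ge0}(\lambda_{ij}-\lambda_{i,j+1})\|\Pi_{j+1}u\|_2^2.$$
*In particular, $\Pi_Ju=0$ implies $\|T_iu\|^2\le\lambda_{iJ}\|u\|_2^2$.*

*Proof.* For $d=1$ and $n=n_i$, the operator $T_i^*T_i$ is the Bernstein–Durrmeyer operator. By [19, Theorem III.3], the Legendre polynomial of degree $m$ is an eigenfunction. Its eigenvalue is zero for $m>n$, and otherwise equals
$$\prod_{l=0}^{m-1}\frac{n-l}{n+l+2}\le e^{-m(m+1)/(n+1)}\le e^{-m^2/n}.$$
Here we used $(1-a)/(1+a)\le e^{-2a}$. For general $d$ the operator is a tensor product, whose other factors are contractions. Thus $\|T_iu\|^2\le\sum_j\lambda_{ij}\|(\Pi_{j+1}-\Pi_j)u\|_2^2$. Sum by parts. ∎

Write $x_1=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, so that $dx_1=\frac12\sin\theta\,d\theta$. Each derivative in $x_1$ lowers a power of $\sin\theta$ by at most two. Hence, for a fixed integer $r'\ge2r$ and $l\le r$,
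$$\Big|\frac{d^l}{dx_1^l}\big(\sin^{r'}\theta\;h(\theta)\big)\Big|\lesssim\sum_{l'\le l}|h^{(l')}(\theta)|.\tag{11}$$
Put
$$M_j=(4r+5)2^j,\qquad u_j=\sin^{2r+1}\theta\,\cos(M_j\theta),\qquad\tilde u_j=u_j\sin\theta.$$
Even powers of $\sin\theta$ are cosine polynomials. Orthogonality of cosines on $[0,\pi]$ therefore shows that $u_j$ is orthogonal to polynomials in $x_1$ of degree less than $5\cdot2^j$, and that
$$\int_Du_j\tilde u_l=c_2\mathbf 1\{j=l\},\qquad\Big\|\sum_ja_ju_j\Big\|_2^2\le\sum_ja_j^2,\tag{12}$$
with $c_2>0$ constant.

By (11), the derivatives of $u_j$ and $\tilde u_j$ of order $l\le r$ are $O(2^{jl})$. Splitting the sum at $2^j\approx1/|h|$ in the definition of the norm gives $\|\sum_ja_ju_j\|_{s'}\lesssim\sup_j2^{js'}|a_j|$ for $s'\in\{s,t\}$. The same holds for $\tilde u_j$.

**Case 1: $q_J<\epsilon$.** Then $\epsilon\le\ell_J<\infty$. For $j\le J$ put $a_j=\epsilon2^{-jt}/(N_j\ell_J^2)$. We have
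$$\sum_ja_j2^{-jt}=\epsilon,\qquad\sum_ja_j^2N_j=\frac{\epsilon^2}{\ell_J^2}\le1,\qquad a_j\le\epsilon2^{jt}\le2^{-js}.$$
Take
$$f=\eta\sum_{j\le J}a_ju_j,\qquad g=\frac{\eta}{K(\cdot,0)}\sum_{j\le J}2^{-jt}\tilde u_j.$$
These belong to the model for small $\eta$. By (10) and (12), $\|\Psi\|\ge c_2\eta^2\epsilon$.

Relative to fair signs and the marginal law of $S_i$, the observation $O_i=(X_i,Y_i,S_i)$ has density $1+X_iT_if+Y_iT_ig$. Bounding each divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\le2\sum_i\|T_if\|^2.\tag{13}$$
Since $\|\Pi_{j+1}f\|_2^2\le\eta^2\sum_{l\le j}a_l^2$, Lemma 3 bounds this by $2\eta^2\sum_ja_j^2N_j\le2\eta^2$.

**Case 2: $q_J\ge\epsilon$.** Let $m=4\cdot2^J$. For each node $\theta_l=2\pi l/m$ in $[\pi/4,3\pi/4]$, put
$$\zeta_l(\theta)=F_m(\theta-\theta_l)+F_m(\theta+\theta_l).$$
These are nonnegative polynomials in $x_1$ of degree less than $m$. They sum to at most one, and $\zeta_l(\theta_l)=1$. In the other coordinates, take $m^{d-1}$ disjoint translates $\chi_{l'}$ of a smooth bump of width $1/m$ with range $[0,1]$. If $d=1$, take $\chi=1$.

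For $\iota=(l,l')$ put $\psi_\iota=u_J\zeta_l\chi_{l'}$, and for a real vector $\sigma$ put $\psi_\sigma=\sum_\iota\sigma_\iota\psi_\iota$. Then $\Pi_J\psi_\sigma=0$. Since $\sum_\iota|\psi_\iota|\le1$ and $\|\psi_\iota\|_1\lesssim m^{-d}$, Cauchy–Schwarz gives
$$\|\psi_\sigma\|_2^2\lesssim m^{-d}\|\sigma\|^2.\tag{14}$$

Now let $\sigma$ be a sign vector. By (11) and Bernstein's inequality, the derivatives of $\psi_\sigma$ of order $l\le r$ are $O(m^l)$. Each sum $\sum_l\sigma_{l,l'}\zeta_l$ has modulus one at the nodes and derivative at most $m$. Its modulus is therefore at least $1/2$ within distance $1/(2m)$ of every node. As $M_J\ge m$, the integral of $\cos^2(M_J\theta)$ over each such interval is $\gtrsim1/m$. Thus $\|\psi_\sigma\|_2\gtrsim1$.

Draw $\sigma$ uniformly and take
$$f=a\psi_\sigma,\qquad g=b\psi_\sigma,\qquad a=\eta2^{-Js},\qquad b=\eta2^{-Jt}.$$
Every such law is in the model and has $\|\Psi\|\gtrsim\eta^2\epsilon$. Let $\mathsf P_1$ be the mixture law of the data, and $\mathsf P_0$ the mixture with $f=0$.

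These mixtures do not factor over cells as they do in [8], because $\mu$ is unobserved. We instead bound how much the data reveal about $\sigma$. Under $\mathsf P_1$, comparison with the law $f=g=0$ and Lemma 3 bound the mutual information:
$$I(\sigma;O_1,\dots,O_N)\le(a^2+b^2)\sum_i\mathbb E\|T_i\psi_\sigma\|^2\le2b^2N_J.$$
Let $O_{-i}$ denote all observations except the $i$-th, and let $\bar\sigma^i=\mathbb E[\sigma\mid O_{-i}]$. Pinsker's inequality and independence of the signs give
$$\mathbb E\|\bar\sigma^i\|^2\le2\sum_\iota I(\sigma_\iota;O_{-i})\le2I(\sigma;O_{-i})\le4b^2N_J.\tag{15}$$

The collection $(Y_i,S_i)_{i\le N}$ has the same law under both mixtures. Under $\mathsf P_0$, the $X_i$ are independent fair signs, independent of this collection. A sign with mean $y$ has divergence at most $y^2$ from a fair sign. The chain rule and Jensen's inequality therefore give
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\sum_i\mathbb E\big(\mathbb E[X_i\mid O_{-i},Y_i,S_i]\big)^2=\sum_i\mathbb E\Big(\frac{a\,T_i\psi_{\bar\sigma^i}}{1+bY_i\,T_i\psi_{\bar\sigma^i}}\Big)^2.$$
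The equality holds because the density of $O_i$ is affine in $\sigma$. The denominator is at least $3/4$, and $S_i$ is independent of $O_{-i}$. Lemma 3, (14) and (15) now yield
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\lesssim a^2b^2N_J^2\,2^{-Jd}=\eta^4\epsilon^2/q_J^2\le\eta^4.$$
This completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Let $\xi$ be the Gaussian process with covariance $k$, and let $\omega=\xi/\sqrt\Gamma$ with $\Gamma$ independent of $\xi$. Then
$$K_\nu(\mu_{\mathbb P},\mu_{\mathbb Q})=\mathbb E_\omega e^{\mathrm i(\mathbb P\omega-\mathbb Q\omega)},\qquad\Pr(|\omega|>y)\lesssim y^{-2\nu}\,\mathbb E|\xi|^{2\nu}.$$
All moments of $|\xi|$ are finite by Fernique's theorem. Every function in the RKHS ball has the form $\mathbb E_\omega[a(\omega)e^{\mathrm i\mathbb P\omega}]$ with $\mathbb E_\omega\|a\|^2\le B^2$.

Fix $J$ with $N_J'>0$. Let $\mathcal F$ consist of those functions for which $a$ vanishes on $\{|\omega|>L/3\}$. By Cauchy–Schwarz, $f$ and $g$ are within $O(L^{-\nu})$ of the corresponding classes $\mathcal F$ in supremum norm.

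Realize $\Phi(\mu_{\mathbb P})$ as $\xi'\mapsto e^{\mathrm i\gamma\mathbb P\xi'}$, in the $L^2$ space of an independent copy $\xi'$. Its truncation $\Phi_L$ to $\{\gamma|\xi'|\le L/3\}$ has error $O(L^{-2\nu})$.

For $u,u'\in\mathcal F$, use $\hat{\mathbb E}$ to estimate
$$\mathbb E\|X-u\|^2,\qquad\mathbb E\|Y-u'\|^2,\qquad\mathbb E[(X-u)\otimes(Y-u')\otimes\Phi_L],$$
taking real parts for the first two. Let $\Delta$ be the supremum of the three errors over $u,u'$.

Every term in the expansions involves a frequency $\tilde\omega$ with $|\tilde\omega|\le L$. It is a signed sum of some of $\omega$, $\omega'$ and $\gamma\xi'$, where $\omega'$ is an independent copy of $\omega$. Hence $\Pr(j(\tilde\omega)=j)\lesssim2^{-2j\nu}$. By Cauchy–Schwarz in the frequencies, $\Delta^2$ is at most a constant times a finite sum of terms
$$\mathbb E_{\tilde\omega}\Big[\mathbf 1\{|\tilde\omega|\le L\}\big\|(\hat{\mathbb E}-\mathbb E)[We^{\mathrm i\mathbb P\tilde\omega}]\big\|^2\Big].$$
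Lemma 2(a) therefore gives
$$\mathbb E\Delta^2\lesssim e^{-2L}+\sum_{j\le J}2^{-2j\nu}/N'_j.$$

Choose $\hat f,\hat g$ to minimize the estimated losses to within $L^{-2\nu}$ over countable dense subsets of $\mathcal F$. Since $\mathbb E\|X-u\|^2=\mathbb E\|X-f\|^2+\|f-u\|^2_{L^2(\mathcal M)}$, and likewise for $Y$,
$$\|\hat f-f\|^2_{L^2(\mathcal M)}+\|\hat g-g\|^2_{L^2(\mathcal M)}\lesssim L^{-2\nu}+\Delta.$$
Let $\hat\Psi$ be the third estimate at $(\hat f,\hat g)$. Then
$$\|\hat\Psi-\Psi\|\lesssim\Delta+L^{-2\nu}+\|\hat f-f\|_{L^2(\mathcal M)}\|\hat g-g\|_{L^2(\mathcal M)}\lesssim\Delta+L^{-2\nu}.$$
Thus $\mathfrak R^*\lesssim2^{-2(J+c)\nu}+\ell_{J+c}$ for every $J\ge0$. Together with the trivial bound $\mathfrak R^*\lesssim1$, this gives $\mathfrak R^*\lesssim\overline\rho$.

**Comparison of the rates.** Let $J$ now be the least integer $J\ge0$ with $\max_{j\le J}2^{-j\nu}N_j^{-1/2}\ge2^{-2J\nu}$, and put $\epsilon=2^{-2J\nu}$. As in (3), $\underline\rho\asymp\epsilon$. Since $N_0\le N$, we have $J\lesssim\log(eN)$. Evaluating $\overline\rho$ at $J-1$ gives $\overline\rho\lesssim\epsilon\sqrt{\log(eN)}$; the case $J=0$ is trivial.

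**Lower bound.** Let $j\le J$ attain the maximum above, so that $\epsilon^22^{2j\nu}N_j\le1$. Choose $z_0,z_1$ with different features and consider
$$\mathbb P_x=(1-x)\delta_{z_0}+x\delta_{z_1},\qquad x=(1-\cos\theta)/2.$$
On this segment $K_\nu$ is a one-dimensional Matérn kernel. Its RKHS is $H^{\nu+1/2}[0,1]$ with equivalent norm [20]. Every element of a restricted RKHS extends to the whole space with the same norm.

Fix an integer $r>\nu+1/2$ and let $m=4\cdot2^j$. Put
$$\zeta(\theta)=F_m(\theta-\pi/2)+F_m(\theta+\pi/2),\qquad u=\sin^{2r}\theta\;\zeta^{r+1}\cos\big((2r+3)m\theta\big).$$
Give $\theta$ the density $m\zeta/(2\pi)$ on $[0,\pi]$. Then $|u|\le1$. Also $\mathbb Eu^2\gtrsim1$, because $\zeta\ge1/2$ within $1/(2m)$ of $\pi/2$.

By (11) and Bernstein's inequality, $|d^lu/dx^l|\lesssim m^l\zeta$ for $l\le r$. Hence $\|u\|_{H^l}\lesssim m^{l-1/2}$, and interpolation gives $\|u\|_{H^{\nu+1/2}}\lesssim m^\nu$. All frequencies of the cosine polynomial $u\zeta$ are at least $m$. Thus $\mathbb E[uh']=0$ for every cosine polynomial $h'$ of degree less than $m$.

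Define $T_i$ as before, for this law, and write $n=n_i$. Let $h(\theta)=\mathbb E[T_iu\mid\theta]$, so that $\|T_iu\|^2=\mathbb E[uh]$. The function $h$ is a cosine polynomial of degree at most $n$, so $T_iu=0$ if $n<m$. Since $|T_iu|\le1$, the binomial formula gives
$$|h(\theta+\mathrm iy)|\le\Big(\big|\sin\tfrac{\theta+\mathrm iy}2\big|^2+\big|\cos\tfrac{\theta+\mathrm iy}2\big|^2\Big)^n=(\cosh y)^n\le e^{ny^2/2}.$$

We use Achieser's theorem [21]: a real $2\pi$-periodic function that is analytic and bounded by $C$ in the strip $|\mathrm{Im}|<y$ is within $(8/\pi)Ce^{-my}$, in supremum norm, of a trigonometric polynomial of degree less than $m$. For an even function, that polynomial may be taken even. With $y=m/n$ we obtain
$$\|T_iu\|^2\le\tfrac8\pi\,\mathbf 1\{n\ge m\}\,e^{-m^2/(2n)}\lesssim\lambda_{ij}.$$

Use (9) with $f=\eta\epsilon2^{j\nu}u$ and $g=\eta2^{-j\nu}u$. Both are in the model for small $\eta$, since $\epsilon2^{j\nu}\le2^{-j\nu}$. By (10), $\|\Psi\|\gtrsim\eta^2\epsilon$. By (13), $\mathrm{KL}\lesssim\eta^2\epsilon^22^{2j\nu}N_j\le\eta^2$. Hence $\varepsilon^*\gtrsim\underline\rho$. ∎

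### A.5 Proofs of the corollaries

*Proof of Corollary 1.* The term $j=0$ gives the lower bound $N^{-1/2}$. Let $j$ be the least integer with $2^j>\min\{n,\sqrt{n\log N}\}$. Then $N_j\le1$. Every $J<j$ incurs a bias term of at least $2^{-j(s+t)}$, and every $J\ge j$ incurs the term $2^{-jt}N_j^{-1/2}\ge2^{-j(s+t)}$. This proves the lower bound in both models.

For the upper bound we may take $N$ large. For a small constant $\eta$, let $2^J$ be the largest power of two not exceeding
$$\min\big\{n,\ \sqrt{\eta n\log N},\ N^{1/(2(s+t))}\big\}.$$
The bias term has the claimed order, and $N_j\ge N^{1-\eta}$ for $j\le J$. In Model A,
$$q_J\le N^{d/(4(s+t))+\eta-1}\le N^{-1/2}.$$
Splitting the sum at $4^j=n$ gives $\ell_J^2\lesssim N^{-1}+N^{\eta-1}n^{-t}$. If $n^t\ge N^\eta$, this is $O(1/N)$. Otherwise $N^{\eta-1}\le n^{-t(1-\eta)/\eta}\le n^{-2(s+t)}$, which also suffices. ∎

*Proof of Corollary 2.* Since $\sum_j4^je^{-4^j/n}\lesssim n$, every design satisfies
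$$\sum_j4^jN_j\lesssim\sum_in_i.\tag{16}$$
Suppose that $\varepsilon^*\le\epsilon$ in Model A. By Theorem 1 and monotonicity, there is a $J$ with $2^{-J(s+t)}\asymp\epsilon$ and $\ell_J,q_J\lesssim\epsilon$. Put $H=\sum_{j\le J}2^{j(1-t)}$. Cauchy–Schwarz gives $H^2\le\ell_J^2\sum_j4^jN_j$. Together with (16) and the bound on $q_J$, this yields
$$\sum_in_i\gtrsim\epsilon^{-2}H^2+\epsilon^{-1}2^{J(2+d/2)},$$
which is the stated expression.

Conversely, take $\lceil\epsilon^{-2}H2^{-j(1+t)}\rceil$ sets of size $4^j$ for each $j\le J$, and $\lceil2^{Jd/2}/\epsilon\rceil$ further sets of size $4^J$. A set of size $4^j$ contributes $1/e$ to $N_j$, so $\ell_J,q_J\lesssim\epsilon$. The total size has the same order as the lower bound. Rescaling $\epsilon$ by a constant completes the proof for Model A.

In Model B, the same design without the further sets costs $O(\epsilon^{-2}H^2+4^J)$. In the other direction, Theorem 2 forces $N_j\gtrsim\epsilon^{-2}2^{-2j\nu}$ for all $j\le J$. By (16),
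$$\sum_in_i\gtrsim\epsilon^{-2}\sum_{j\le J}4^{j(1-\nu)}.$$
These bounds give the stated orders.

Finally, $N$ sets of bounded average size attain $N^{-1/2}$ exactly when $T(\epsilon)=O(\epsilon^{-2})$, since a design with fewer than $N$ sets can be padded with singletons. ∎
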